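# DIF Statistical Inference without Anchor Items or a Parametric Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential item functioning (DIF) analysis asks whether an item behaves differently in two groups at the same level of a latent trait. Methods that provide inference without anchor items rely on a parametric item response model, and methods that match on an observed score do not in general control the type-I error. This paper shows that valid inference needs neither anchor items nor a parametric model. We assume local independence, monotone item response functions, and a median condition, which holds whenever more than half of the items are DIF-free. Under these assumptions alone, we construct DIF tests and simultaneous confidence bands that are valid for every sample size $N$ and test length $J$. For regular models, the bands have the optimal order of width for all $N$ and $J$. A second test, which needs a fixed proportion above one half of DIF-free items, detects uniform DIF of order $\{\log J/\min(N,J)\}^{1/2}$. When $J\ge N$, this is the best order attainable even with the correct parametric model and known anchors. When $J^{3/2+\epsilon}\le N\le e^J$, the smallest detectable uniform DIF has exact order $(J\log N)^{-1/2}$. An explicit version of the lower bound is applied to a published 25-item design.

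## 1 Introduction

A test can be used to compare two groups only if its items work in the same way in both. DIF analysis checks this item by item, by comparing respondents who have the same latent trait level. The trait is observed only through the items under examination, and its distribution may differ between the groups.

Classical methods require a DIF-free matching score or a known set of DIF-free anchor items. Observed-score methods, such as the Mantel–Haenszel test (Holland and Thayer, 1988) and SIBTEST (Shealy and Stout, 1993), do not fit an item response model. However, matching on a fallible score can create spurious DIF outside special cases such as the Rasch model (Zwick, 1990; Meredith and Millsap, 1992).

More recent methods avoid prespecified anchors through purification, regularization, item pairs or robust scaling (Kopf et al., 2015; Belzak and Bauer, 2020; Bechger and Maris, 2015; Halpin, 2024). Chen et al. (2023) made type-I error control without anchors their explicit goal. They identify DIF through a minimal $L_1$ condition in a logistic model with normal traits, and they note that model-based methods risk misspecification. This leaves a basic question. Does inference without anchors work only because a parametric model takes their place?

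This paper answers the question in the monotone homogeneity model (Mokken, 1971), which imposes no form on the response functions or the trait distributions. There are three results.

1. Valid inference is possible. We give DIF tests and confidence bands with finite-sample guarantees, and the bands have the optimal order of width (Theorems 1, 2 and 4).
2. On long tests, uniform DIF can be detected at the parametric rate, which is much faster than the rate for the response curves (Theorem 3).
3. On short tests, the order of the smallest detectable effect depends on the parametric assumption and not on knowledge of the anchors (Theorem 5 and Corollary 1).

Section 2 introduces the model, and Section 3 gives the methods and their theory. Section 4 discusses related works and extensions. Section 5 treats a numerical example, and Section 6 concludes. All proofs are in the Appendix.

## 2 A Monotone Formulation of DIF

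We observe $N\ge2$ independent individuals from each of a reference group ($x=0$) and a focal group ($x=1$). Each answers $J\ge3$ binary items. We write $Y=(Y_1,\dots,Y_J)$ for a response vector and $\bar Y$ for its mean.

### 2.1 Measurement Model

Given the trait $\theta\in\mathbb R$ and the group $x$, the responses are independent, and
$$P(Y_k=1\mid\theta,x)=p_{kx}(\theta).$$
Each $p_{kx}$ is nondecreasing and otherwise arbitrary. The DIF curve of item $k$ is $D_k=p_{k1}-p_{k0}$, and the item is *DIF-free* if $D_k\equiv0$. This definition covers uniform, non-uniform and crossing DIF.

The scale of $\theta$ is arbitrary, so we report results on the true-score scale $\tau_x(\theta)=J^{-1}\sum_kp_{kx}(\theta)$.

### 2.2 Structural Model

In group $x$, the trait has an arbitrary distribution function $F_x$. We call $(F_x,p_{kx})$ a *monotone model*. The multiple indicators, multiple causes (MIMIC) model of Chen et al. (2023), with positive slopes, is the special case
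$$p_{kx}(\theta)=\ell(a_k\theta+d_k+\gamma_kx),\qquad F_x\text{ normal with variance }\sigma_x^2,\tag{1}$$
where $\ell(t)=1/(1+e^{-t})$.

### 2.3 Model Identifiability

Any increasing bijection of the focal trait scale can be absorbed into the focal response functions. The location indeterminacy of (1) thus becomes an unknown function, and a further condition is needed to identify the DIF curves.

## 3 Proposed Method

### 3.1 Model Identifiability and the Median Condition

We assume the following *median condition*:
$$\#\{k:D_k(\theta)>0\}<J/2\quad\text{and}\quad\#\{k:D_k(\theta)<0\}<J/2\qquad\text{for every }\theta.\tag{2}$$
It holds if more than half of the items are DIF-free, and it can also hold when none is.

In model (1) with equal slopes, (2) is exactly the minimal $L_1$ condition (Chen et al., 2023, Proposition 1). With unequal slopes, it is the unweighted version of that condition. The inequalities must be strict: with equal slopes, the effects $(0,0,1,1)$ and $(-1,-1,0,0)$ cannot be distinguished.

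Condition (2) lets the items vote on the order of two respondents from different groups.

**Proposition 1.** *Assume (2). If $p_{k1}(\theta_1)<p_{k0}(\theta_0)$ for at least $J/2$ items, then $\theta_1<\theta_0$. The same holds with the groups exchanged.*

To study power, we call a model *$B$-regular* if it satisfies (2) and, on $[-2,2]$, every $F_x$ and $p_{kx}$ has difference quotients in $[1/B,B]$. Regularity is never needed for validity.

### 3.2 Confidence Bands for DIF Curves

The observed score locates an individual with an error of order $J^{-1/2}$. To resolve finer detail, we use signed weights.

Let $\zeta$ be the mean of eight independent uniform variables on $[-1,1]$, and let $\xi$ be an independent standard normal variable. For a bandwidth $h$ and a real vector $u$, define
$$\Phi_h(u)=\mathbb E\prod_l\Big\{1+\mathrm i\,(\zeta+s_h\xi)\frac{u_l}{Jh}\Big\},\qquad s_h=\tfrac13\min(1,h\sqrt J).\tag{3}$$
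This is a real linear combination of elementary symmetric polynomials. Because it is multilinear, its conditional expectation given $\theta$ is obtained by replacing responses with their probabilities.

Fix $\alpha\in(0,1)$, and put
$$L=\log(32J^3/\alpha),\qquad\mathcal G=\{1/J,2/J,\dots,1\},\qquad\mathcal H=\{1,\tfrac12,\tfrac14,\dots\}\cap[1/J,1].$$

**Algorithm 1.** Steps 1 and 2 are run in each group, on two disjoint samples of size $n=\lfloor N/2\rfloor$.

**Step 1.** For $v\in\mathcal G$, average the response vectors in the first sample that satisfy $|\bar Y-v|\le2J^{-1/2}$. Use the zero vector if there are none. Let $q(v)$ be the Euclidean projection of this average onto the vectors in $[0,1]^J$ with mean $v$.

**Step 2.** For each $k$, $v\in\mathcal G$ and $h\in\mathcal H$, let $W_{kvh}=\Phi_h\{(Y-q(v))_{-k}\}$, where the subscript removes coordinate $k$. For $U=W_{kvh}$ and $U=Y_kW_{kvh}$, form the interval
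$$\bar U\pm\big(3\eta_h\,\overline{|U|}^{\,1/2}+2\eta_h^2\big),\qquad\eta_h^2=2e^{1/(Jh^2)}L/n.\tag{4}$$
Here bars denote averages over the second sample.

**Step 3.** Call a monotone model *compatible* if it satisfies (2) and its expectations lie in all the intervals (4).

**Output.** The band $\mathcal C_k(t)$ consists of all values $D_k(\theta)$ taken by compatible models at points with $\tau_1(\theta)=t$. An item is flagged if it is DIF-free in no compatible model.

**Theorem 1.** *Consider any monotone model satisfying (2). With probability at least $1-\alpha$, we have $D_k(\theta)\in\mathcal C_k(\tau_1(\theta))$ for all $k$ and $\theta$, and no DIF-free item is flagged.*

The resolution of the method is
$$\rho=\max\left\{\Big(\frac{\log J}{N}\Big)^{1/3},\ \frac1{\sqrt{J\log(e+X)}},\ \frac1J\right\},\qquad X=\frac N{J^{3/2}\log J}.\tag{5}$$

**Theorem 2.** *There is a constant $C=C(B,\alpha)$ such that, under every $B$-regular model, the following holds with probability at least $1-\alpha$. For all $k$ and $\theta\in[-1,1]$,*
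$$\mathcal C_k(\tau_1(\theta))\subset[D_k(\theta)-C\rho,\ D_k(\theta)+C\rho],$$
*and every item with $\sup_{[-1,1]}|D_k|>C\rho$ is flagged.*

Algorithm 1 does not use $B$. The difficulty in Theorem 2 is that compatible models need not be regular. They may have jumps and atoms anywhere, and the proof shows that the data limit their effect.

Step 3 is a nonconvex search. For a given $B$, the same flagging guarantees are attained by polynomially many convex feasibility problems (Remark A.1).

### 3.3 Detection of Uniform DIF

Uniform DIF has the same sign at all trait levels, so evidence can be pooled along the scale. Without anchors, pooling is delicate. An unknown half of the items could distort the link between the groups on many short intervals, and the studied item could jump on exactly those intervals. The next procedure excludes this by measuring the roughness of all response curves together.

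It assumes that, for a given $\kappa\in(0,1/2)$,
$$\text{at least }(1/2+\kappa)J\text{ items are DIF-free.}\tag{6}$$

**Algorithm 2.** Fix $H\ge1$. Choose disjoint sets $S_1,S_2$ of $J'=\lfloor\kappa J/2\rfloor$ items each, and let $V$ contain the remaining items. Put
$$n=\min(N,J'),\quad h=H\sqrt{L/n},\quad m=\lceil L/h\rceil,\quad w=\lceil h^{-1/3}\rceil,\quad M=\lfloor1/(4h)\rfloor+1.$$
If $J'=0$ or $h>1/10$, flag nothing. Otherwise, use $n$ individuals from each group.

**Step 1.** In each group, bin $b\in\{0,\dots,M-1\}$ contains the individuals whose proportion correct on $S_1$ is within $h$ of $4bh$. Divide the bins into consecutive blocks of $w$ bins. Keep the complete blocks in which every bin has at least $m$ individuals, and retain the first $m$ individuals of each such bin. Let $t_b$ be their mean proportion correct on $S_2$, and let $\bar Y_{bk}$ be their mean response to item $k\in V$.

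**Step 2.** On a kept block $\beta$, let $\Pi$ be the residual projection for least-squares regression on $(1,t_b)_{b\in\beta}$. Compute
$$\hat Q_\beta=\sum_{k\in V}\Big\{\|\Pi\bar Y_{\cdot k}\|^2-\sum_{b\in\beta}\Pi_{bb}\frac{\bar Y_{bk}(1-\bar Y_{bk})}{m-1}\Big\}.$$

**Step 3.** A *candidate* consists of monotone response functions satisfying (6), together with traits for the retained individuals that increase from bin to bin within each group. Let $P_{bk}$ and $s^2_{bk}$ be the mean and variance (with divisor $m$) of its response probabilities in bin $b$. Put
$$Q_\beta=\sum_{k\in V}\Big\{\|\Pi P_{\cdot k}\|^2-\sum_{b\in\beta}\Pi_{bb}\frac{s_{bk}^2}{m-1}\Big\}.$$
Accept the candidate if, in both groups,
$$\Big|\sum_{b\in\mathcal I}(\bar Y_{bk}-P_{bk})\Big|\le\sqrt{|\mathcal I|L/m},\tag{7}$$
$$\sum_b\Big\{\sum_{k\in A}(\bar Y_{bk}-P_{bk})\Big\}^2\le\frac{2J(J+2M+L)}m,\tag{8}$$
$$\Big|\sum_{\beta\in\mathcal B}(\hat Q_\beta-Q_\beta)\Big|\le8\Big\{\frac J\alpha\Big(\frac wm+\frac M{m^2}\Big)\Big\}^{1/2}.\tag{9}$$
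These must hold for all $k\in V$, all $A\subset V$, all runs $\mathcal I$ of consecutive kept bins, and all runs $\mathcal B$ of consecutive kept blocks.

**Output.** Flag the items of $V$ that are DIF-free in no accepted candidate. Repeat once with a disjoint choice of $S_1\cup S_2$, so that every item is examined.

**Theorem 3.**

*(a) Under any monotone model satisfying (6), Algorithm 2 flags some DIF-free item with probability at most $\alpha$.*

*(b) Suppose also that the model is $B$-regular, that each $p_{kx}$ has a $B$-Lipschitz derivative on $[-2,2]$, and that $H\ge3B$. With probability at least $1-\alpha$, Algorithm 2 flags every item $k$ for which*
$$\Big|\int_ID_k(\theta)\,d\theta\Big|>C\sqrt{\frac{\log J}{\min(N,J)}}$$
*on some interval $I\subset[-1,1]$. Here $C=C(B,H,\kappa,\alpha)$.*

The integral is a signed area in the sense of Raju (1988). In model (1) with bounded parameters and $I=[-1,1]$, it has order $|\gamma_k|$.

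### 3.4 Optimality

The first lower bound shows that (5) cannot be improved, even when anchors are supplied.

**Theorem 4.** *Let $B\ge20$ and $\rho\le1$. Fix an anchor set of at most $J/2$ items. Consider any procedure with familywise error rate at most $\alpha$ over the $B$-regular models that have at most one DIF item, lying outside the anchor set. In one of these models, an item with $\sup_{[-1,1]}|D_k|\ge\rho/64$ is flagged with probability at most $\alpha+\sqrt{2\alpha}\,J^{-1/4}$.*

The proof also applies to the rule that flags an item when its confidence band excludes zero at some true score in $(0,1)$. Hence no valid band has a smaller order of width.

The second lower bound concerns the MIMIC model itself.

**Theorem 5.** *Consider model (1). Let $S$ be a set of items whose ratios $\gamma_k/a_k$ lie in an interval of length $h>0$. For $0<\eta<\pi/\max_ka_k$, suppose that*
$$\varepsilon_x=\frac{2\exp\{\eta^2/(2\sigma_x^2)\}}{\exp(2\pi\eta/h)-1}\prod_{k=1}^J\sec(a_k\eta/2)<1,\qquad x=0,1.$$
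*Then there is a monotone model in which all items of $S$ are DIF-free, such that the chi-squared divergence of the data distribution under (1) from that under this model is at most*
$$\chi^2=\{(1-\varepsilon_0^2)(1-\varepsilon_1^2)\}^{-N}-1.$$
*An event of probability at most $\alpha$ under that model has probability at most $\alpha+\sqrt{\alpha\chi^2}$ under (1).*

For fixed $J$ and $\eta$, the choice $h=2\pi\eta/\log N$ gives $\chi^2\to0$. Therefore, any test that is consistent against all MIMIC effects of order $1/\log N$ has a worst-case type-I error over monotone models that tends to one.

To combine the results, fix $\alpha<1/2$ and $B_0\ge1$. Consider the models (1) that satisfy (6), with $a_k,\sigma_x\in[1/B_0,B_0]$ and all other parameters in $[-B_0,B_0]$. Let $\gamma^*$ be the infimum of the numbers $\gamma$ for which some procedure has both of the following properties:

- Its familywise error rate is at most $\alpha$ over all monotone models satisfying (6).
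- In each of these MIMIC models, it flags all items with $|\gamma_k|\ge\gamma$ with probability at least $1-\alpha$.

**Corollary 1.** *Fix $\epsilon>0$. For large $N$ and $J$, the order of $\gamma^*$ is as follows.*

| Range | Order of $\gamma^*$ |
|---|---|
| $\log J\le N\le J$ | $(\log J/N)^{1/2}$ |
| $J\le N\le J^{3/2+\epsilon}$ | between $(J\log J)^{-1/2}$ and $(\log J/J)^{1/2}$ |
| $J^{3/2+\epsilon}\le N\le e^J$ | $(J\log N)^{-1/2}$ |

The lower bound in the first row holds even if model (1) is known to be correct and half of the items are known anchors. The other two lower bounds hold even if every item except the studied one is a known anchor.

## 4 Related Works and Extensions

### 4.1 Related Works

The minimal $L_1$ approach of Chen et al. (2023) was extended to generalized factor models by Ouyang et al. (2024), and Ouyang et al. (2026) treat high-dimensional covariates. Cui and Xu (2026) leave the shape of the latent distribution unspecified. All of these works specify the link function. Wallin and Huang (2026) review the area. Proposition 1 is an ordinal counterpart of the item-pair comparisons of Bechger and Maris (2015).

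For monotone models, Rosenbaum (1984, 1985) derived observable inequalities within and between groups. Douglas (1997, 2001) and He (2023) proved consistency and asymptotic identifiability of response curves as the test grows. Hore et al. (2025) use monotonicity to obtain finite-sample conditional independence tests when the conditioning variable is observed. To our knowledge, no earlier work gives finite-sample DIF inference with optimal power when that variable is latent and the anchors are unknown.

Several of our tools have earlier sources:

- The rates $1/J$ and $(J\log N)^{-1/2}$ occur in the estimation of binomial mixing distributions (Tian et al., 2017; Vinayak et al., 2019).
- The weight (3) is a multilinear analogue of a deconvolution kernel (Stefanski and Carroll, 1990), and Lemma 2 adapts the smoothing argument of Esseen (1945).
- Inverting multiscale constraints under monotonicity follows Dümbgen (2003).
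- Bounding a bias through an estimated quadratic functional follows Robins and van der Vaart (2006).
- Theorem 5 uses the classical error analysis of the trapezoidal rule (Trefethen and Weideman, 2014).

### 4.2 Extensions

**Ordinal response data.** The proofs of Theorems 1 and 2 use only that responses lie in $[0,1]$, are locally independent, and have nondecreasing conditional means. They therefore apply to rescaled ordinal items, with DIF defined through expected item scores.

**Multi-group setting.** With $G$ focal groups, each can be compared with the reference group at level $\alpha/G$. The DIF-free items may differ between comparisons.

**Linking.** Since $\tau_1-\tau_0=J^{-1}\sum_kD_k$, averaging the bands gives a valid band for the function that links the two true-score scales. Its width is $O(\rho)$ in the setting of Theorem 2.

## 5 Application to a 25-Item Design

Consider the small-DIF simulation design of Chen et al. (2023), with 500 individuals per group. Each of the slopes $1.3,1.4,1.5,1.6,1.7$ occurs five times, and $(\sigma_0,\sigma_1)=(1,0.5)$. The nonzero effects have absolute values between 0.6 and 0.7, and $|\gamma_k|/a_k\le6/13$. Their method attains areas under the ROC curve above 0.96.

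Apply Theorem 5 with $S=\{k:\gamma_k\ge0\}$, $h=6/13$ and $\eta=0.7$. The set $S$ contains a majority of the items, so the resulting monotone model satisfies (2). We have
$$\sum_k\log\sec(0.35a_k)<3.658,\qquad2\pi\eta/h>9.529.$$
Hence $\varepsilon_0<0.0073$, $\varepsilon_1<0.0151$ and $\chi^2<0.152$.

Thus, for any procedure with familywise error rate 0.05 under (2), the probability of flagging even one positive-DIF item is below 0.14. The same holds for the negative-DIF items. The high power in this design necessarily draws on assumptions beyond monotonicity.

## 6 Discussion

Local independence, monotonicity and a median condition suffice for valid DIF inference. On long tests, giving up both the anchors and the parametric model costs only a constant factor in the detectable uniform effect. On short tests, giving up the model imposes a resolution limit that more respondents reduce only logarithmically.

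The work has several limitations. First, a logarithmic gap remains in the middle row of Corollary 1. Second, the constants in the algorithms are conservative, and we have not evaluated them by simulation. Third, we have no efficient implementation of the search in Algorithm 2. Finally, the trait is assumed to be unidimensional within each group.

## Appendix: Proofs of Propositions and Theorems

We write $\|\cdot\|$ for the Euclidean norm. The positive constants $c$ and $C$ may change between occurrences and never depend on $N$ or $J$.

### A.1 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* If $\theta_1\ge\theta_0$, each of the items in question satisfies $p_{k1}(\theta_1)<p_{k0}(\theta_0)\le p_{k0}(\theta_1)$. This contradicts (2) at $\theta_1$. The other case is symmetric. ∎

*Proof of Theorem 1.* Condition on the first samples. Since $|1+\mathrm iy|\le e^{y^2/2}$ and $s_h^2\le Jh^2/9$,
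$$|W_{kvh}|\le\mathbb E\exp\{(\zeta+s_h\xi)^2/(2Jh^2)\}\le e^{1/(Jh^2)}\,\mathbb Ee^{\xi^2/9}\le2e^{1/(Jh^2)}.$$

Let $\bar Z$ be the mean of $n$ independent copies of a variable $Z\in[0,1]$. Theorem 1 of Hoeffding (1963) bounds either tail at a point $a$ by $\exp\{-n\,\mathrm{KL}(a,\mathbb EZ)\}$, where KL is the Bernoulli relative entropy. As $\mathrm{KL}(a,b)\ge(\sqrt a-\sqrt b)^2$,
$$P\big\{|\bar Z^{1/2}-(\mathbb EZ)^{1/2}|>\sqrt{L/n}\big\}\le2e^{-L}.$$

Apply this to the rescaled positive and negative parts $U_\pm$ of the at most $4J^3$ statistics. With probability at least $1-16J^3e^{-L}=1-\alpha/2$, all of them satisfy
$$\big|\overline{U_\pm}^{\,1/2}-(\mathbb EU_\pm)^{1/2}\big|\le\eta_h.\tag{A.1}$$
Then $|\bar U-\mathbb EU|\le2\sqrt2\,\eta_h\overline{|U|}^{\,1/2}+2\eta_h^2$. The true model is therefore compatible, which gives both claims. ∎

### A.2 Proof of Theorem 2

Write $s=s_h$, and define
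$$K(z)=\mathbb Ee^{\mathrm i(\zeta+s\xi)z}=\Big\{\frac{\sin(z/8)}{z/8}\Big\}^8e^{-s^2z^2/2}.$$
Uniformly in $h$, we have $K\ge0$, $K\ge1/2$ on $[-1,1]$, and $K+|K'|\le C(1+|z|)^{-8}$.

**Lemma 1.** *Let $h\in\mathcal H$. The constants below are universal.*

*(a) For $u\in[-1,1]^{J-1}$, put $z=\sum_lu_l/(Jh)$ and $\nu=\|u\|^2/(Jh)^2$. Then*
$$|\Phi_h(u)-K(z)|\le C\nu\exp(6\nu-s^2z^2/4)(1+|z|)^{-6}.$$

*(b) Let $p,q\in[0,1]^J$ have means $t$ and $v$, and put $z=(t-v)/h$. Suppose that $0<\epsilon\le1\le\Gamma$,*
$$\|p-q\|\le\epsilon Jh+\Gamma\sqrt J\,|t-v|,\qquad Jh\ge1000\,\Gamma^2/\epsilon.$$
*Then $|\Phi_h\{(p-q)_{-k}\}-K(z)|\le C\epsilon(1+|z|)^{-4}$ for every $k$.*

*Proof.* (a) For complex $\omega$, let
$$G(\omega)=\prod_l\{1+\mathrm i\omega u_l/(Jh)\}\exp\{-\mathrm i\omega u_l/(Jh)\}.$$
Every complex $y$ satisfies $|(1+y)e^{-y}|^2\le e^{|y|^2}$, so $|G(\omega)|\le e^{\nu|\omega|^2/2}$. Also, $G-1$ vanishes to second order at zero. Schwarz's lemma on the disc $\nu|\omega|^2\le1$, and the preceding bound outside it, give
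$$|G(\omega)-1|\le3\nu|\omega|^2e^{\nu|\omega|^2/2}.$$

We have $\Phi_h(u)=\mathbb E\{e^{\mathrm i(\zeta+s\xi)z}G(\zeta+s\xi)\}$. Shifting the contour of the Gaussian integral yields
$$\Phi_h(u)-K(z)=e^{-s^2z^2/2}\,\mathbb E\{e^{\mathrm i\zeta z}R(\zeta)\},\qquad R(y)=\mathbb EG(y+s\xi+\mathrm is^2z)-1.$$
For complex $|y|\le2$, the squared modulus of the argument of $G$ is at most $3(4+s^2\xi^2+s^4z^2)$. Since $\nu s^2\le1/9$,
$$|R(y)|\le9\nu\,\mathbb E\big[(4+\xi^2+s^2z^2)e^{6\nu+\xi^2/6+s^2z^2/6}\big]\le C\nu e^{6\nu+s^2z^2/4}.$$
By Cauchy's estimates, the same bound holds for the first six derivatives of $R$ on $[-1,1]$. The density of $\zeta$ is six times continuously differentiable and supported on $[-1,1]$. Six integrations by parts prove (a).

(b) Put $u=(p-q)_{-k}$ and $z'=\sum_lu_l/(Jh)$. Then $|z'-z|\le1/(Jh)\le\epsilon$, and
$$\nu\le2\epsilon^2+4\Gamma^2(1+z'^2)/J\le3\epsilon(1+z'^2).$$
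Moreover, $Js^2\ge Jh/9\ge96\Gamma^2$, so $6\nu-s^2z'^2/4\le13$. Apply (a) at $z'$, and use the bound on $K'$ to pass to $z$. ∎

Now consider one group of any monotone model. Its vectors of response probabilities are totally ordered, so each is determined by its mean. Add the vectors $\mathbf 0$ and $\mathbf 1$, take the closure, and fill the gaps with line segments.

This gives a continuous, coordinatewise nondecreasing *response curve* $f:[0,1]\to[0,1]^J$. The vector $f(t)$ has mean $t$, and $p_k(\theta)=f_k(\tau(\theta))$. Let $\mu$ be the law of $\tau(\theta)$, and put $\varphi(t)=\Phi_h\{(f(t)-q(v))_{-k}\}$. Local independence gives
$$\mathbb EW_{kvh}=\int\varphi\,d\mu,\qquad\mathbb E(Y_kW_{kvh})=\int f_k\varphi\,d\mu.$$

**Lemma 2.** *Let $\Lambda\ge4$, $r\ge1/J$ and $t_0\in[2/\Lambda,1-2/\Lambda]$. Let $g:[0,1]\to[0,1]^J$ have $\Lambda$-Lipschitz coordinates. Suppose that*
$$\|q(v)-g(v)\|\le Jr,\qquad h/\Lambda\le\mathbb EW_{kvh}\le\Lambda h,\qquad|\mathbb E\{(Y_k-g_k(v))W_{kvh}\}|\le\Lambda h^2\tag{A.2}$$
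*for all $k$, all $v\in\mathcal G$ with $|v-t_0|\le2/\Lambda$, and all $h\in\mathcal H$ with $h\ge r$. Then, for a constant $C_\Lambda$ depending only on $\Lambda$:*

*(a) $\|f(t)-g(t_0)\|_\infty\le C_\Lambda(r+|t-t_0|)$ for all $t$;*

*(b) some $\theta$ satisfies $|\tau(\theta)-t_0|\le C_\Lambda r$.*

*Proof.* Let $(k,t^*)$ maximize $|f_k(t)-g_k(t)|-\Lambda|t-t_0|$, and put $\Delta=|f_k(t^*)-g_k(t^*)|$. The maximum lies in $[0,\Delta]$. Hence $|t^*-t_0|\le\Delta/\Lambda$, and for all $t$ and $v$,
$$\|f(t)-g(v)\|_\infty\le\Delta+\Lambda|v-t_0|+2\Lambda|t-v|.\tag{A.3}$$
Below, $\epsilon$ is small and $R>\Lambda$ is large, both depending only on $\Lambda$. Constants written $C$ are universal.

*Step 1: a bound on $\mu$.* Take $v\in\mathcal G$ with $|v-t_0|\le2/\Lambda$, and $h\in\mathcal H$, such that
$$\Delta+\Lambda|v-t_0|\le\epsilon h\sqrt J/2,\qquad r\le\epsilon h/2,\qquad Jh\ge4000\Lambda^2/\epsilon.\tag{A.4}$$
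By (A.2) and (A.3), Lemma 1(b) applies with $\Gamma=2\Lambda$. With $z=(t-v)/h$, it gives
$$|\varphi(t)-K(z)|\le C\epsilon(1+|z|)^{-4}.\tag{A.5}$$
The same holds at every larger bandwidth.

Let $S=\sup_{h'\ge h}\mu[v-h',v+h']/h'$, which is finite. For $h'\in\mathcal H$ with $h'\ge h$, integrate (A.5) over dyadic shells to get
$$\tfrac12\mu[v-h',v+h']\le\mathbb EW_{kvh'}+C\epsilon Sh'\le\Lambda h'+C\epsilon Sh'.$$
Rounding other radii up gives $S\le4\Lambda+C\epsilon S$, so $S\le8\Lambda$. Consequently,
$$\int(1+|z|)^{-3}d\mu\le C\Lambda h,\qquad\int_{|z|>R}(1+|z|)^{-3}d\mu\le C\Lambda h/R^2.\tag{A.6}$$

*Step 2: proof of (a).* By (A.3), it suffices to show that $\Delta\le C'r$ for some $C'=C'(\Lambda)$. Suppose that $\Delta>C'r$, which also forces $J>C'$. Assume that $f_k(t^*)>g_k(t^*)$; the other case is its mirror image.

Choose $v\in\mathcal G$ and $h\in\mathcal H$ with
$$\frac\Delta{4\Lambda}\le v-t^*\le\frac\Delta{2\Lambda},\qquad\frac\Delta{8\Lambda R}<h\le\frac\Delta{4\Lambda R}.$$
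Then $\Delta+\Lambda|v-t_0|\le3\Delta\le24\Lambda Rh$. For large $C'$, these choices exist and satisfy (A.4).

Put $\psi(t)=f_k(t)-g_k(v)-\Delta/2$. By monotonicity, $\psi\ge0$ for $t\ge t^*$, and in particular for $z\ge-R$. By (A.3), $|\psi|\le4\Delta(1+|z|)$. Using (A.2), (A.5) and (A.6),
$$\begin{aligned}\Lambda h^2&\ge\frac\Delta2\int\varphi\,d\mu+\int\psi K\,d\mu+\int\psi(\varphi-K)\,d\mu\\&\ge\Delta h\Big(\frac1{2\Lambda}-\frac{C\Lambda}{R^2}-C\Lambda\epsilon\Big)\ge\frac{\Delta h}{4\Lambda}.\end{aligned}$$
Thus $\Delta\le4\Lambda^2h\le\Lambda\Delta/R$, a contradiction.

*Step 3: proof of (b).* Let $v$ be the grid point nearest $t_0$. For a large $C''=C''(\Lambda)$, choose $h\in\mathcal H$ with $C''r\le h<2C''r$. If $C''r>1$, the claim is trivial.

By Step 2, (A.4) holds. If $\mu$ gave no mass to $\{|z|\le R\}$, then (A.5) and (A.6) would give $\mathbb EW_{kvh}\le C\Lambda h/R^2<h/\Lambda$. This contradicts (A.2). ∎

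**Lemma 3.** *There are constants $\Lambda$ and $C_*$, depending only on $B$ and $\alpha$, with the following property. Suppose that the true model is $B$-regular, and put $r=C_*\rho$. In group $x$, let $g$ equal the true response curve on $\tau_x([-2,2])$ and be constant beyond each endpoint. With probability at least $1-\alpha$, (A.2) holds in both groups, for every $t_0\in\tau_x([-3/2,3/2])$ and all values of the expectations allowed by (4).*

*Proof.* Let $f$ and $\mu$ refer to the true model. In the interior of $\tau_x([-2,2])$, the coordinates of $f$ are $B^2$-Lipschitz, and $\mu$ has a density in $[B^{-2},B^2]$. Take $\Lambda\ge\max(8B,B^2)$. Every relevant $v$ is then at least $1/(4B)$ from the ends of this interval. Hence, for all $t$ and all $h\le1$,
$$\|f(t)-g(v)\|_\infty\le C|t-v|,\qquad ch\le\mu[v-h,v+h]\le Ch.\tag{A.7}$$
Hoeffding's inequality also gives
$$P(|\bar Y-v|\le h\mid\tau=t)\le\exp\{-2J(|t-v|-h)_+^2\}.\tag{A.8}$$
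The constants $c$ and $C$ in this proof do not depend on $C_*$.

*The vector $q(v)$.* We show that $\|q(v)-g(v)\|\le CJ\rho$. If $X$ is below a fixed constant, then $\rho\ge cJ^{-1/2}$, and the bound is trivial.

Otherwise, let $E=\{|\bar Y-v|\le2J^{-1/2}\}$. Chebyshev's inequality and (A.7) give $P(E)\ge cJ^{-1/2}$. The conditional covariance matrix of $Y$ has norm at most $1/4$. By the Cauchy–Schwarz inequality,
$$\|\mathbb E\{(Y-g(v))1_E\mid\tau=t\}\|\le C\sqrt J\,|t-v|\,P(E\mid t)+\tfrac12P(E\mid t)^{1/2}.$$
By (A.7) and (A.8), the right side has integral at most $CJ^{-1/2}$. Thus $\|\mathbb E(Y\mid E)-g(v)\|\le C$.

By Chernoff's bound, at least $cXJ\log J$ individuals of the first sample fall in $E$, except with probability $e^{-L}$. Given their number, Hoeffding's inequality bounds the squared sampling error in each coordinate by $C/J$, except with probability $2e^{-L}$. The total failure probability is at most $2J(2J+1)e^{-L}\le\alpha/2$.

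Since $g(v)$ has mean $v$, projection does not increase the distance to it. So $\|q(v)-g(v)\|\le C\le CJ\rho$.

*The true expectations.* For $h\ge r$, Lemma 1(b) now applies with $\epsilon=C/C_*$. With (A.7) and large $C_*$, it yields
$$ch\le\mathbb EW_{kvh}\le Ch,\qquad|\mathbb E\{(Y_k-g_k(v))W_{kvh}\}|\le Ch^2.$$

*The interval lengths.* Put $\nu_0=1/(Jh^2)$. Lemma 1(a) gives $|W_{kvh}|\le Ce^{7\nu_0}(1+|\bar Y-v|/h)^{-6}$. By (A.7) and (A.8),
$$\mathbb E|W_{kvh}|\le Ce^{7\nu_0}(h+J^{-1/2})\le Ce^{8\nu_0}h.$$
On the event (A.1), each interval (4) contains the true expectation and has length at most
$$C\{\eta_h(\mathbb E|W_{kvh}|)^{1/2}+\eta_h^2\}\le Ce^{5\nu_0}h^2(\sqrt y+y),\qquad y=\frac L{nh^3}.$$
For $h\ge C_*\rho$, definition (5) gives $\nu_0\le C_*^{-2}\log(e+X)$ and
$$y\le CC_*^{-3}\min\{1,\log^{3/2}(e+X)/X\}\le CC_*^{-3}(e+X)^{-1/2}.$$
For large $C_*$, the length is therefore at most $CC_*^{-3/2}h^2$. Enlarging $C_*$ and $\Lambda$ completes the proof. ∎

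*Proof of Theorem 2.* Work on the event of Lemma 3, and put $\delta=C_\Lambda(1+C_\Lambda)r$. We may assume that $3B\delta\le1/2$, since otherwise the theorem is trivial for large $C$. Let a tilde denote any compatible model.

For $\theta\in[-3/2,3/2]$, call $\tilde\theta$ an *$x$-match* of $\theta$ if $|\tilde\tau_x(\tilde\theta)-\tau_x(\theta)|\le C_\Lambda r$. By Lemma 2, matches exist, and every match satisfies $\max_k|\tilde p_{kx}(\tilde\theta)-p_{kx}(\theta)|\le\delta$.

Fix $\theta\in[-1,1]$. Let $\tilde\theta$ be any 1-match of $\theta$, and let $\tilde\theta_\pm$ be 0-matches of $\theta\pm3B\delta$. By (2), more than half of the items have $D_k(\theta)\le0$. For these items,
$$\tilde p_{k0}(\tilde\theta_+)\ge p_{k0}(\theta)+2\delta>p_{k1}(\theta)+\delta\ge\tilde p_{k1}(\tilde\theta).$$
Proposition 1, applied to the compatible model, gives $\tilde\theta<\tilde\theta_+$. Similarly, $\tilde\theta_-<\tilde\theta$.

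Monotonicity now gives $|\tilde p_{k0}(\tilde\theta)-p_{k0}(\theta)|\le(3B^2+1)\delta$ for every item. Hence
$$|\tilde D_k(\tilde\theta)-D_k(\theta)|\le(3B^2+2)\delta.$$
Every point contributing to $\mathcal C_k(\tau_1(\theta))$ is a 1-match, which proves the first claim. Every compatible model has a 1-match, which proves the second. ∎

**Remark A.1 (computation).** Fix $B$, and hence $\Lambda$, $r$ and $\delta$. For each group and each grid point $t_0\in[2/\Lambda,1-2/\Lambda]$, look for a piecewise linear, $\Lambda$-Lipschitz $g$ that satisfies (A.2) for all values allowed by (4). This is a convex feasibility problem in $O(J^2)$ variables. If it has a solution, record the cube of half-width $\delta$ centred at $g(t_0)$.

Flag item $j$ if a cube of one group lies strictly below a cube of the other in at least $J/2$ coordinates, and strictly above it in coordinate $j$. On the event (A.1), Lemma 2 shows that each cube contains a true vector of response probabilities. By Proposition 1, no DIF-free item is flagged.

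Under a $B$-regular model, Lemma 3 supplies cubes throughout $\tau_x([-3/2,3/2])$, and Lemma 2 puts their centres within $\delta$ of the true curve. If $\pm D_j(\theta)>C\rho$, item $j$ is flagged by the focal cube at $\theta$ and the reference cube at $\theta\pm C'\delta$, for suitable constants $C'$ and $C$.

### A.3 Proof of Theorem 3

*Proof of (a).* Fix a run and a group. By Hoeffding's inequality, all $n$ observed scores on $S_1$ differ from their true scores by less than $h$, except with probability $2Je^{-2L}$. On this event, the true traits increase from bin to bin, so the truth is a candidate.

Condition on the traits and on the responses to $S_1\cup S_2$. The responses to $V$ are then independent. Note that $M\le1/h\le\sqrt J$. Hoeffding's inequality shows that (7) fails with probability at most $2J^2e^{-2L}$.

For (8), take a $1/2$-net of the unit sphere with at most $5^M$ points. For a net point $u$ and a set $A$,
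$$P\Big[\sum_bu_b\sum_{k\in A}(\bar Y_{bk}-P_{bk})>\Big\{\frac{J(J+2M+L)}{2m}\Big\}^{1/2}\Big]\le e^{-J-2M-L}.$$
A Euclidean norm is at most twice the largest inner product with a net point. Thus (8) fails with probability at most $e^{-L}$.

For (9), fix an item $k$ and a block. Its term in $\hat Q_\beta$ equals $\sum_{i\ne i'}T_{ii'}Y_{ik}Y_{i'k}$. Here $T_{ii'}=\Pi_{bb'}/m^2$ for individuals in different bins $b,b'$, and $T_{ii'}=\Pi_{bb}/\{m(m-1)\}$ for distinct individuals in bin $b$. Put $T_{ii}=0$, and let $p$ be the vector of their response probabilities. For $i$ in bin $b$,
$$(Tp)_i=\frac{(\Pi P_{\cdot k})_b}m+\frac{\Pi_{bb}(P_{bk}-p_i)}{m(m-1)}.$$
It follows that $\mathbb E\hat Q_\beta=Q_\beta$. The variance of this term is at most
$$\|Tp\|^2+\tfrac18\sum_{i,i'}T_{ii'}^2\le\|\Pi P_{\cdot k}\|^2/m+w/m^2.$$

The sequence $P_{bk}$ is nondecreasing in $b$ with values in $[0,1]$, and $\Pi$ annihilates constants. Hence $\sum_\beta\|\Pi P_{\cdot k}\|^2\le w$, and the total variance is at most $J(w/m+M/m^2)$. Blocks are independent. By Kolmogorov's maximal inequality, (9) fails with probability at most $\alpha/16$.

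Summing over both runs and both groups, the truth is accepted with probability at least $1-\alpha/2$. ∎

*Proof of (b).* We may assume that $h$ is below a small constant, since otherwise the claim is vacuous for large $C$. Put $\lambda=h^{2/3}$, so that $wh$ has order $\lambda$.

*Step 1: the true bins.* In a given group, let $\theta_b$ be the trait whose true score on $S_1$ is $4bh$. Consider the bins with $|\theta_b|\le1.9$. Their spacings $\theta_{b+1}-\theta_b$ lie in $[4h/B,4Bh]$.

By Chebyshev's inequality, an individual falls in such a bin with probability at least $h/(2B^2)$. The expected count is at least $4L/h\ge2m$. So the bin has at least $m$ individuals, except with probability $e^{-5L}$.

Also, $t_b$ is within $\{L/(mJ')\}^{1/2}\le h^{3/2}$ of its conditional mean, except with probability $2e^{-2L}$. Work on these events and those of part (a). Together they have probability at least $1-\alpha$.

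The retained traits in bin $b$ are within $2Bh$ of $\theta_b$. Each $p_{kx}$, as a function of the true score on $S_2$, has a Lipschitz derivative. Linearizing on a block shows that $P_{bk}$ is an affine function of $t_b$, up to an error $O(\lambda^2+h^{3/2})=O(h^{4/3})$.

From now on, sums run over the blocks that contain a bin with $|\theta_b|\le1.8$. We have shown that
$$\sum_\beta\|\Pi P_{\cdot k}\|^2\le Ch^{5/3}\qquad(k\in V).\tag{A.9}$$

*Step 2: a uniform bound.* Let a tilde denote an accepted candidate in which some item $j\in V$ is DIF-free. We must show that $|\int_ID_j|\le Ch$.

By monotonicity, $\tilde P_{bk}$ lies between its averages over the preceding $w$ bins and the following $w$ bins. By (7), these differ from the true averages by at most $2\{L/(mw)\}^{1/2}\le2\lambda$. Therefore
$$|\tilde P_{bk}-P_{bk}|\le C\lambda\qquad\text{whenever }|\theta_b|\le1.85.\tag{A.10}$$
It follows that
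$$\sum_b\tilde s_{bk}^2\le\sum_b(\tilde P_{b+1,k}-\tilde P_{b-1,k})^2\le C\lambda.$$

*Step 3: a finer bound for the common DIF-free items.* Apply (9) to both candidates. Using (A.9), Step 2, and the bounds $1/m\le h$ and $J^{-1/2}\le h$, we obtain
$$\sum_{k\in V}\sum_\beta\|\Pi\tilde P_{\cdot k}\|^2\le CJh^{5/3}+CJ\lambda/m+C\sqrt J\,h^{1/3}\le CJh^{4/3}.$$

Let $A$ be the set of items of $V$ that are DIF-free in both candidates. By (6), $|A|\ge2\kappa J-2J'\ge\kappa J$. Put $\delta_b=|A|^{-1}\sum_{k\in A}(\tilde P_{bk}-P_{bk})$. By convexity and by (8), respectively,
$$\sum_\beta\|\Pi\delta\|^2\le Ch^{4/3},\qquad\sum_b\delta_b^2\le Ch.$$

On a block, the $t_b$ have range at most $Cwh$ and standard deviation at least $cwh$. Hence the largest square of an affine function of $t_b$ is at most $C/w$ times its sum of squares. Splitting $\delta$ into its affine part and $\Pi\delta$ gives
$$\sum_\beta\max_{b\in\beta}\delta_b^2\le C(h/w+h^{4/3})\le Ch^{4/3}.$$
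There are $O(1/\lambda)$ blocks. By the Cauchy–Schwarz inequality,
$$\lambda\sum_\beta\max_{b\in\beta}|\delta_b|\le Ch.\tag{A.11}$$

*Step 4: comparing the groups.* Superscripts now indicate the group. Define $b_x=b_x(\theta)$ by $\theta^x_{b_x}\le\theta<\theta^x_{b_x+1}$. Divide $I$ into intervals $U$ of length $\lambda$, with at most one shorter interval.

Let $\delta_U$ be the largest $|\delta_b|$, in either group, over the bins with $\theta_b$ within $C_0\lambda$ of $U$. By (A.10), $\delta_U\le C\lambda$, with $C$ independent of $C_0$.

The items of $A$ are truly DIF-free and have slopes at least $1/B$. For $\theta\in U$, their true mean in reference bin $b_0+l-1$ therefore exceeds that in focal bin $b_1+1$ by at least $c(l-C)h$ when $l\ge C$. Choose an integer $l\le C(1+\delta_U/h)$ for which this exceeds $2\delta_U$. As $lh\le C\lambda$, a large fixed $C_0$ covers all the bins involved.

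The same strict order then holds for the means over $A$ under the tilde candidate. In that candidate too, the mean response function over $A$ is nondecreasing and common to both groups. So some individual in focal bin $b_1+1$ has a lower trait than some individual in reference bin $b_0+l-1$.

All of focal bin $b_1$ thus lies below all of reference bin $b_0+l$. Since item $j$ is DIF-free in this candidate, $\tilde P^1_{b_1,j}\le\tilde P^0_{b_0+l,j}$. Sum over the reference bins whose cells meet $U$, telescope, and use (A.10):
$$\int_U(\tilde P^1_{b_1,j}-\tilde P^0_{b_0,j})\,d\theta\le Ch\sum_b(\tilde P^0_{b+l,j}-\tilde P^0_{b,j})\le Chl\lambda\le C\lambda(h+\delta_U).$$
Each block contributes to a bounded number of the $\delta_U$. Sum over $U$, apply (A.11), and repeat with the groups exchanged. This gives
$$\Big|\int_I(\tilde P^1_{b_1,j}-\tilde P^0_{b_0,j})\,d\theta\Big|\le Ch.\tag{A.12}$$

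*Step 5: returning to the true model.* In either group, let $\omega_b$ be the length of $I\cap[\theta_b,\theta_{b+1})$. The inverse of the true score on $S_1$ has a Lipschitz derivative, so the sequence $(\omega_b)$ has total variation at most $Ch$.

By (7), partial sums of $\tilde P_{bj}-P_{bj}$ are at most $2\sqrt{ML/m}\le2$ in absolute value. Summation by parts gives $|\sum_b\omega_b(\tilde P_{bj}-P_{bj})|\le Ch$.

Finally, $P^x_{b_x,j}=p_{jx}(\theta)+O(h)$. With (A.12), this proves $|\int_ID_j|\le Ch$. ∎

### A.4 Proofs of Theorems 4 and 5 and Corollary 1

For real $t$ and $|y|<\pi$, we have $|1+e^{t+\mathrm iy}|\ge(1+e^t)\cos(y/2)$. Hence
$$|\ell(t+\mathrm iy)|\le\ell(t)\sec(y/2),\qquad|1-\ell(t+\mathrm iy)|\le\{1-\ell(t)\}\sec(y/2).\tag{A.13}$$
We also use $\log\sec(y/2)\le y^2/4$ for $|y|\le1$.

*Proof of Theorem 4.* In the base model $P_0$, both groups have the standard normal density $\phi$, and all response functions equal $\ell$. In model $P_k$, replace $p_{k1}$ by $\ell+\ell'\psi$, where $|\psi|+|\psi'|\le1/2$. This function takes values in $[0,1]$, and its slope lies between $\ell'/2$ and $3\ell'/2$. All these models are 20-regular.

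Let $E_k$ be the event that exactly item $k$ is flagged. These events are disjoint and have total $P_0$-probability at most $\alpha$. So some item $k$ outside the anchor set has $P_0(E_k)\le2\alpha/J$.

Let $\chi_1^2$ be the chi-squared divergence of $P_k$ from $P_0$ for one focal individual. Error control under $P_k$ and the Cauchy–Schwarz inequality give
$$P_k(k\text{ is flagged})\le\alpha+P_k(E_k)\le\alpha+\{2\alpha e^{N\chi_1^2}/J\}^{1/2}.\tag{A.14}$$
It remains to find $\psi$ with $N\chi_1^2\le\frac12\log J$ and $\sup_{[-1,1]}|\ell'\psi|\ge\rho/64$.

*Case 1: $\rho=1/J$.* Take $J+1$ tent functions with disjoint interiors in $[-1,1]$, each with slopes $\pm1/4$ and height $1/\{4(J+1)\}$. Some linear combination $\psi$, with largest absolute coefficient one, solves the $J$ equations
$$\int\ell^{\,i}(1-\ell)^{J-1-i}\,\ell'\psi\phi\,d\theta=0,\qquad i=0,\dots,J-1.$$
Then $\chi_1^2=0$. As $\ell'>0.19$ on $[-1,1]$, the DIF curve reaches $1/(64J)$ in absolute value.

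*Case 2: $\rho>1/J$.* Put $h=\rho/2$, $d=\max(h,J^{-1/2})$, and
$$\psi(\theta)=\tfrac h8e^{-\theta^2/(2d^2)}\cos(\theta/h).$$
Then $|\psi|+|\psi'|\le1/2$ and $D_k(0)=\rho/64$. For a response pattern $y$,
$$P_k(y)-P_0(y)=\int\phi(\theta)P_0(y\mid\theta)\{y_k-\ell(\theta)\}\psi(\theta)\,d\theta.$$

Write the cosine as a mean of two exponentials, and shift their contours by $\pm\mathrm i\eta$, where $\eta=1/(2Jh)\le1$. By (A.13), $d^{-2}\le J$ and $J\ge3$,
$$|P_k(y)-P_0(y)|\le\tfrac h8e^{-\eta/h+J\eta^2}\int\phi(\theta)P_0(y\mid\theta)e^{-\theta^2/(2d^2)}\,d\theta.$$
The Cauchy–Schwarz inequality gives $\chi_1^2\le h^2d\,e^{-1/(2Jh^2)}$. With $z=Jh^2$, this reads
$$N\chi_1^2/\log J\le Xz\max(1,\sqrt z)\,e^{-1/(2z)}.$$

If $\rho$ is the first term in (5), then $X=z^{-3/2}/8$, and the right side is at most $1/8$. If it is the second term, then $z=1/\{4\log(e+X)\}$, and the right side is at most $1/4$. ∎

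*Proof of Theorem 5.* Suppose that $\gamma_k/a_k\in[b,b+h]$ for $k\in S$. Restrict the reference traits to the points $lh$ and the focal traits to the points $lh-b$, for $l\in\mathbb Z$. Give these points masses proportional to the respective normal densities $\phi_x$.

For $k\in S$,
$$p_{k0}(lh)\le p_{k1}(lh-b)\le p_{k0}((l+1)h).$$
Relabel reference point $l$ as $2l$ and focal point $l$ as $2l+1$. Linear interpolation then gives a single nondecreasing response function for each item of $S$. For the other items, interpolate within each group. This defines the required monotone model.

Fix a group and a pattern $y$. Let $P(y)$ be its probability under (1). Let $R(y)P(y)$ be $h$ times the sum of $\phi_x(\theta)P(y\mid\theta)$ over the lattice.

By (A.13) and a contour shift of size $\eta$, the Fourier transform of $\phi_x(\theta)P(y\mid\theta)$ at frequency $\omega$ has modulus at most
$$P(y)\,e^{-|\omega|\eta}\,e^{\eta^2/(2\sigma_x^2)}\prod_k\sec(a_k\eta/2).$$
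Poisson summation over the frequencies $2\pi l/h$ gives $|R(y)-1|\le\varepsilon_x$.

The lattice model assigns probability $R(y)P(y)/\mathbb E_PR$ to $y$. For one individual, one plus the chi-squared divergence therefore equals $\mathbb E_PR\cdot\mathbb E_PR^{-1}$. By Kantorovich's inequality, this is at most $(1-\varepsilon_x^2)^{-1}$. Multiplying over individuals gives the stated bound. The last claim follows from the Cauchy–Schwarz inequality. ∎

*Proof of Corollary 1.* The bounded MIMIC models satisfy the conditions of Theorems 2 and 3(b) for some $B$. On $[-1,1]$, $D_k$ has constant sign and order $|\gamma_k|$. Theorem 3 gives the first two upper bounds. Theorem 2 gives the third, because $\rho$ has order $(J\log N)^{-1/2}$ in that range.

For the first lower bound, start from a DIF-free MIMIC model and give one item an effect $\gamma\in(0,1]$. Conditioning on the trait,
$$\chi_1^2\le\sup_t\frac{\{\ell(t+\gamma)-\ell(t)\}^2}{\ell'(t)}\le\frac{(e^\gamma-1)^2}4\le\gamma^2.$$
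Apply (A.14) with $\gamma^2=\log J/(2N)$.

For the other lower bounds, take unit slopes and a single DIF item with effect $h=2\pi/\sqrt{J\log N}$. Apply Theorem 5 with $S$ equal to all items and $\eta=\sqrt{\log N/J}\le1$. Then $\exp(2\pi\eta/h)=N$, and the product of secants is at most $N^{1/4}$. Hence $\chi^2\le CN^{-1/2}$, and the item is flagged with probability at most $\alpha+CN^{-1/4}$. ∎
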